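# Exogenous Step Lengths Cannot Polynomially Accelerate the Projected Gradient Method for Two Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** For one smooth convex objective, step lengths fixed in advance can improve the rate of the projected gradient method from $N^{-1}$ to $N^{-1.2716}$. We prove that a second objective destroys this improvement, even without constraints and even when both objectives have a common minimizer. For every list of $N$ nonnegative step lengths there is a smooth convex biobjective problem on which the final error is at least of order $1/(N\log^{p}N)$, where $p$ is an absolute constant. For $\mu$-strongly convex objectives with condition number $\kappa$, and step lengths at most $2/(3\mu)$, order $\kappa\log(1/\epsilon)/\log^p\kappa$ iterations are necessary. Constant step lengths match both bounds up to the logarithmic factors. We also show that the error of the silver schedule can be exponentially large in $N$ for two objectives.

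**Keywords** Multiobjective optimization · Projected gradient methods · Long steps · Nonmonotone methods · Lower complexity bounds

**Mathematics Subject Classification** 90C29 · 90C25 · 90C60 · 65K05

## 1 Introduction

This work concerns the multiobjective optimization problem (MOP)

$$\text{Minimize } F(x)=(F_1(x),\dots,F_r(x)) \text{ s.t. } x\in C, \tag{1}$$

with smooth convex objectives and a closed convex set $C\subset\mathbb R^n$. The projected gradient method (PGM) of [1, 2] obtains its direction from a convex subproblem that contains a parameter $\beta>0$. With a suitable constant parameter, its rate is $O(1/N)$ for convex objectives, and it needs $O(\kappa\log(1/\epsilon))$ iterations for strongly convex ones; see [3, 4].

Fazzio and Schuverdt [5] replaced $\beta$ by an exogenous sequence $\{\beta_k\}$. Carrizo, Fazzio and Schuverdt [6] combined a spectral choice of $\beta_k$ with the max-type nonmonotone line search of [7, 8]. Their motivation was that, for scalar problems, variable step lengths and occasional increases of the objective speed up convergence. They proved that accumulation points are stationary, and they supported the speed-up by experiments.

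For $r=1$, acceleration by step lengths is now well understood. It was established for general smooth convex functions in [9–11]. The silver schedules of Altschuler and Parrilo [9, 10] attain the rate $N^{-\log_2\rho}$, where $\rho=1+\sqrt2$ and $\log_2\rho\approx1.2716$. For strongly convex functions they need $O(\kappa^{0.7865}\log(1/\epsilon))$ iterations. Bok and Altschuler [12] extended these rates to convex constraints. After the lower bounds of [13, 14], Jeong and Hong [15] proved that the silver rates are optimal among predetermined schedules.

For MOP, Sampaio [16] derived lower bounds by embedding scalar problems. Embedded scalar problems cannot exclude the silver rates, because the silver schedules solve them at those rates.

In the present paper we determine the optimal exponents for exogenous sequences when $r=2$. Repeating an objective extends the results to every $r\geqslant2$. We take $C=\mathbb R^n$, objectives with $1$-Lipschitz gradients and a common minimizer, and nonnegative step lengths.

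- For convex objectives, no sequence guarantees a rate better than $1/(N\log^pN)$ (Theorem 1).
- For $\mu$-strongly convex objectives and $\beta_k\leqslant 2/(3\mu)$, every sequence needs order $\kappa\log(1/\epsilon)/\log^p\kappa$ iterations, where $\kappa=1/\mu$ (Theorem 2).

The cap in the second statement admits the silver schedule of [9] when $\kappa\geqslant 3$, since its steps are at most $(1+\kappa)/2$. So in both settings the optimal exponent changes from the silver value to $1$ as soon as a second objective is present. The hard problem depends on the sequence and has dimension $O(N)$. These two theorems do not cover adaptive rules. For adaptive rules combined with the line searches of [5, 6], we give a separate elementary bound of order $\kappa$.

We borrow several devices from the scalar theory. Huber-type functions whose gradient changes after selected long steps are used in [13, 14]. Cutting a schedule at a threshold, testing it on quadratics and repeating it are used in [15]. The new ingredient is an exchange of control between the two objectives. A long step makes one objective steep. The subproblem then selects the gradient of the other objective, so the iterate is not pushed back as it would be in the scalar case.

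Section 2 defines the method. Section 3 constructs the unstable problems. Section 4 deduces the restrictions on $\{\beta_k\}$ and the two theorems. Section 5 treats the silver schedule and the line searches, and Sect. 6 contains final remarks.

**Notation** The norm $\|\cdot\|$ is Euclidean, $\log$ is the natural logarithm, and vector inequalities are componentwise.

## 2 The Projected Gradient Method with Exogenous Step Lengths

For $0\leqslant\mu\leqslant1/2$, let $\mathcal P_\mu$ be the class of pairs $(F_1,F_2)$ of functions on $\mathbb R^n$, with $n$ arbitrary, such that:

- each $F_i$ is $\mu$-strongly convex (convex if $\mu=0$) and has a $1$-Lipschitz gradient;
- $F_i(x)\geqslant F_i(0)=0$ for all $x$.

We measure the error by the standard merit function [4]

$$u(x)=\sup_{z}\min_{i}\{F_i(x)-F_i(z)\}.$$

It vanishes exactly at the weak Pareto points. On $\mathcal P_\mu$ we have $u=\min\{F_1,F_2\}$.

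When $C=\mathbb R^n$, the search direction of [6] is

$$\arg\min_v\ \beta\max_i\nabla F_i(x)^\top v+\tfrac12\|v\|^2=-\beta g(x),$$

where $g(x)$ is the point of least norm in the segment $[\nabla F_1(x),\nabla F_2(x)]$. In particular, for $\{i,i'\}=\{1,2\}$,

$$g(x)=\nabla F_i(x)\iff(\nabla F_{i'}(x)-\nabla F_i(x))^\top\nabla F_i(x)\geqslant0. \tag{2}$$

**Algorithm 1 (PGM with an exogenous sequence)** *Fix $\beta_0,\dots,\beta_{N-1}\geqslant0$. They may depend on $N$ and $\mu$, but not on $F$ or on the starting point $x^0$. For $k=0,\dots,N-1$:*

**Step 1** *Compute $g(x^k)$.*

**Step 2** *Set $x^{k+1}=x^k-\beta_kg(x^k)$.*

The following known estimates are the benchmark for our lower bounds.

**Proposition 1** *If $F\in\mathcal P_\mu$ and $\beta_k=1$ for all $k$, then $u(x^N)\leqslant\|x^0\|^2/(2N)$ and $\|x^N\|^2\leqslant(1-\mu)^N\|x^0\|^2$.*

*Proof* Write $g=g(x^k)=\nabla f(x^k)$, where $f$ is a convex combination of $F_1$ and $F_2$. Since $\nabla F_i(x^k)^\top g\geqslant\|g\|^2$, each objective decreases by at least $\|g\|^2/2$. Also $g^\top x^k\geqslant f(x^k)+\mu\|x^k\|^2/2$. Therefore

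$$\|x^{k+1}\|^2\leqslant(1-\mu)\|x^k\|^2-2f(x^k)+\|g\|^2\leqslant(1-\mu)\|x^k\|^2-2u(x^{k+1}).$$

Both estimates follow, because $u(x^k)$ is nonincreasing. ∎

## 3 Instability Analysis

Fix $\mu\in[0,1/2]$ and a sequence with $\beta_k\geqslant0$ and $\mu\beta_k\leqslant2/3$. We call such a sequence *admissible*. For $\mu=0$, every nonnegative sequence is admissible. Set

$$\Sigma=\sum_k\beta_k,\qquad \Lambda(T)=\sum_k\log\Big(1+\frac{\beta_k}T\Big),\qquad P_k=\prod_{l<k}(1-\mu\beta_l),\qquad \tau_k=\frac{\beta_k}{P_{k+1}}.$$

Fix a threshold $s\geqslant40000$, and call the index $k$ *long* if $\beta_k\geqslant s$. The *lag* $\ell_k$ of a long index is the sum of the steps strictly between it and the preceding long index. For the first long index, it is the sum of all earlier steps. A long index is *exposed* if $\ell_k\leqslant\beta_k/400$. Let $\nu(s)$ be the number of exposed indices.

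We shall build a problem on which every second exposed step amplifies the error.

### 3.1 Cycles and parameters

Let $m=\lfloor\nu(s)/2\rfloor$. Let $k_1<\dots<k_m$ be the second, fourth, … exposed indices, and put $k_0=-1$. Let $i_j$ be the last long index before $k_j$. There is an exposed index between $k_{j-1}$ and $k_j$, so $i_j>k_{j-1}$. *Cycle* $j$ consists of the two phases

$$I_j=\{k_{j-1}+1,\dots,i_j\},\qquad J_j=\{i_j+1,\dots,k_j\}.$$

Starting from $D_0=1$, define for $j=1,\dots,m$

$$\phi_j=\frac{\tau_{i_j}}{\sum_{k\in I_j}\tau_k},\qquad \gamma_j=\min\Big\{\frac12,\frac{\phi_j\sqrt s}{200}\Big\},\qquad \sigma_j=\frac{4.96\,D_{j-1}}{18+\gamma_j^2},$$

$$X_j=\gamma_j\sigma_j,\qquad \Delta_j=\phi_j\sigma_j,\qquad D_j=100X_j,$$

$$a_j=\frac{\sigma_j}{\sum_{k\in I_j}\tau_k},\qquad c_j=\frac{D_j}{\sum_{k\in J_j}\tau_k},\qquad b_j=a_j+c_j,$$

$$\omega_j=\min\Big\{1,\frac{\Delta_j}{X_j}\Big\},\qquad \theta_j=\frac{\sigma_j}{D_{j-1}-\sigma_j}.$$

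Finally, put $a_{m+1}=D_mP_N/(160+8\Sigma)$. These definitions give $0<\theta_j<1$, $\Delta_j=a_j\tau_{i_j}$, and

$$0.27D_{j-1}\leqslant\sigma_j\leqslant0.28D_{j-1},\qquad \frac{\Delta_j}2\leqslant X_j\leqslant\frac{\Delta_j\sqrt s}{200}. \tag{3}$$

**Lemma 1** *The following statements hold.*

1. $D_m\geqslant2^m\exp(-\Lambda(s^{3/2}/15))$.
2. $c_j\sum_{i_j<k<k_j}\tau_k\leqslant X_j/4$.
3. *The number $B_j=160\,b_j/P_{k_j}$ satisfies $2B_j\leqslant\omega_j^2X_j\leqslant\Delta_j$.*

*Proof* Let $R_j=\sum_{k\in I_j}\beta_k$. Since $P_k$ is nonincreasing, $\phi_j\geqslant\beta_{i_j}/R_j\geqslant s/R_j$. With $t=15R_js^{-3/2}$, we get from (3)

$$\frac{D_j}{D_{j-1}}\geqslant27\gamma_j\geqslant\min\Big\{13,\frac2t\Big\}\geqslant\frac2{1+t}.$$

Moreover $1+t\leqslant\prod_{k\in I_j}(1+15\beta_ks^{-3/2})$. Multiplying over $j$ proves 1.

Since $k_j$ is exposed, $\sum_{i_j<k<k_j}\tau_k\leqslant\ell_{k_j}/P_{k_j}\leqslant\tau_{k_j}/400$. Also $c_j\tau_{k_j}\leqslant D_j=100X_j$. This proves 2.

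For 3, note that $P_{k_j}\geqslant(1-\mu\ell_{k_j})P_{i_j+1}\geqslant P_{i_j+1}/2$. Hence

$$\frac{a_j}{P_{k_j}}=\frac{\Delta_jP_{i_j+1}}{\beta_{i_j}P_{k_j}}\leqslant\frac{2\Delta_j}s\leqslant\frac{4X_j}s,\qquad \frac{c_j}{P_{k_j}}\leqslant\frac{D_j}{\beta_{k_j}}\leqslant\frac{100X_j}s.$$

Thus $2B_j\leqslant33280X_j/s$. This gives $2B_j\leqslant X_j$ and, by (3), $2B_jX_j\leqslant\Delta_j^2$. Together these say that $2B_j\leqslant\omega_j^2X_j$. Finally, $\omega_j^2X_j\leqslant\omega_jX_j\leqslant\Delta_j$. ∎

### 3.2 The objectives

We work in $\mathbb R^{3m+3}$, with an orthonormal basis formed by $\xi_j,\eta_j$ for $0\leqslant j\leqslant m$ and $\zeta_j$ for $1\leqslant j\leqslant m+1$. For $1\leqslant j\leqslant m$, let

$$v_j=-4\xi_{j-1}+\eta_{j-1}-\gamma_j\xi_j-\zeta_j,\qquad w_j=\xi_j-\eta_j,\qquad z_j=\zeta_j-\theta_j\eta_{j-1}+\omega_jw_j.$$

Also let $v_{m+1}=-4\xi_m+\eta_m-\zeta_{m+1}$.

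For a vector $v$ and a number $c>0$, the *term* $H[v,c]$ is the convex function

$$H[v,c](x)=\int_0^{v^\top x}\min\Big\{c,\frac{\max\{t,0\}}{160}\Big\}\,dt.$$

It is *off* at $x$ if $v^\top x\leqslant0$, and then its gradient is zero. It is *saturated* if $v^\top x\geqslant160c$, and then its gradient is $cv$. In every case its gradient is $\lambda v$, with $0\leqslant\lambda\leqslant c$ and $\lambda v^\top x\geqslant0$.

The *leader* of cycle $j$ is $F_1$ for odd $j$ and $F_2$ for even $j$. The other objective is the *follower*. Each objective is defined as $\mu\|x\|^2/2$ plus the terms assigned to it:

- the leader of cycle $j$ receives $H_j^1=H[v_j,a_j]$ and $H_j^2=H[z_j,b_j/\omega_j]$;
- the follower of cycle $j$ receives $H_j^3=H[v_j-\eta_j,b_j]$ and $H_j^4=H[w_j,c_j]$;
- both objectives receive $H_{m+1}=H[v_{m+1},a_{m+1}]$.

**Lemma 2** *The pair $(F_1,F_2)$ belongs to $\mathcal P_\mu$.*

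*Proof* The terms are convex and nonnegative, and they vanish at $0$. Each objective has at most two terms with a given index $j$. Their vectors have squared norm at most $20$ and involve only basis vectors with index $j-1$ or $j$. So the vectors $v$ of the terms of one objective satisfy $\sum_v(v^\top x)^2\leqslant80\|x\|^2$. The gradient of that objective is therefore Lipschitz with constant $\mu+80/160\leqslant1$. ∎

### 3.3 The trajectory

Define $y^0=-0.99\,\xi_0+\eta_0$ and $y^{k+1}=y^k-\tau_kd^k$, where

$$d^k=a_jv_j\quad(k\in I_j),\qquad d^k=c_jw_j\quad(k\in J_j),\qquad d^k=a_{m+1}v_{m+1}\quad(k>k_m).$$

We shall prove that the iterates of Algorithm 1 are $P_ky^k$.

**Lemma 3** *At the point $P_ky^k$, the following statements hold.*

1. *If $k\in I_j$, then $H_j^1$ and $H_j^3$ are saturated, and $\eta_j^\top y^k=0$. All other terms are off, except possibly $H_j^4$ and $H_{j-1}^1$.*
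2. *If $k\in J_j$, then $H_j^2$ and $H_j^4$ are saturated, and $z_j^\top y^k=\omega_jw_j^\top y^k$. All other terms are off, except possibly $H_j^1$.*
3. *If $k_m<k\leqslant N$, then $H_{m+1}$ is saturated, $v_{m+1}^\top y^k\geqslant2D_m$ and $\eta_m^\top y^k\geqslant7D_m/8$. All other terms are off, except possibly $H_m^1$.*

*Proof* Phase $I_j$ subtracts $\sigma_jv_j$ from $y$, and phase $J_j$ subtracts $D_jw_j$. By induction, at the start of cycle $j$ the coordinates along $\xi_{j-1}$ and $\eta_{j-1}$ are $-0.99D_{j-1}$ and $D_{j-1}$, and all coordinates with index at least $j$ vanish. The same holds for $j=m+1$ at $k=k_m+1$. At the start of cycle $j\leqslant m$ we thus have

$$v_j^\top y=4.96D_{j-1}=\|v_j\|^2\sigma_j.$$

We follow the terms with index $j$ through time. For $k\leqslant k_j$ we have $P_k\geqslant P_{k_j}$. So a term $H[v,c]$ is saturated at $P_ky^k$ whenever $v^\top y^k\geqslant160c/P_{k_j}$.

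*During $I_j$.* The point has moved by $-\sigma v_j$ since the start of the phase, with $0\leqslant\sigma\leqslant\sigma_j-\Delta_j$. Its coordinate along $\eta_j$ is zero. By Lemma 1,

$$(v_j-\eta_j)^\top y^k=v_j^\top y^k=\|v_j\|^2(\sigma_j-\sigma)\geqslant\Delta_j\geqslant B_j.$$

So $H_j^1$ and $H_j^3$ are saturated. The term $H_j^2$ is off, because

$$z_j^\top y^k=(1+\theta_j)(\sigma-\sigma_j)+\omega_j\gamma_j\sigma\leqslant-\Delta_j+\omega_jX_j\leqslant0.$$

At the end of the phase, $v_j^\top y=0$, $(\zeta_j-\theta_j\eta_{j-1})^\top y=0$ and $\xi_j^\top y=X_j$. The coordinates along $\xi_{j-1},\eta_{j-1},\zeta_j$ never change again. Consequently, for all $k>i_j$,

$$v_j^\top y^k=\gamma_j(X_j-\xi_j^\top y^k),\qquad z_j^\top y^k=\omega_jw_j^\top y^k. \tag{4}$$

*During $J_j$.* By Lemma 1, the coordinates along $\xi_j$ and $\eta_j$ are $X_j-t$ and $t$, with $0\leqslant t\leqslant X_j/4$. Then

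$$w_j^\top y^k\geqslant X_j/2\geqslant B_j,\qquad z_j^\top y^k\geqslant\omega_jX_j/2\geqslant B_j/\omega_j.$$

So $H_j^4$ and $H_j^2$ are saturated. The term $H_j^3$ is off, since $(v_j-\eta_j)^\top y^k=(\gamma_j-1)t\leqslant0$.

*Before cycle $j$.* The coordinates with index $j$ vanish. The two preceding paragraphs, applied to cycle $j-1$, show that $0\leqslant\eta_{j-1}^\top y^k\leqslant4\xi_{j-1}^\top y^k$ during that cycle. Before that cycle both coordinates are zero. Thus all terms with index $j$ are off. The same argument shows that $H_{m+1}$ is off for $k\leqslant k_m$.

*After cycle $j$.* The coordinates along $\xi_j$ and $\eta_j$ are $X_j-D_j+4\sigma$ and $D_j-\sigma$, where $\sigma$ is the amount moved so far along $-v_{j+1}$. If $j<m$, then $\sigma\leqslant\sigma_{j+1}\leqslant0.28D_j$. If $j=m$, then $\sigma\leqslant a_{m+1}\Sigma/P_N\leqslant D_m/8$. In both cases, (4) gives

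$$w_j^\top y^k=-1.99D_j+5\sigma<0,\qquad (v_j-\eta_j)^\top y^k=\gamma_j(D_j-4\sigma)-(D_j-\sigma)<0.$$

So $H_j^2$, $H_j^3$ and $H_j^4$ are off. If $j<m$, then after $I_{j+1}$ we have $4\sigma=4\sigma_{j+1}\geqslant D_j$. Hence $H_j^1$ is also off from that time on.

Finally, for $k>k_m$ the amount $\sigma$ moved along $-v_{m+1}$ is at most $D_m/8$. Thus $\eta_m^\top y^k\geqslant7D_m/8$ and

$$v_{m+1}^\top y^k=4.96D_m-18\sigma\geqslant2D_m\geqslant160a_{m+1}/P_N.$$

This proves 3 and completes the proof. ∎

**Proposition 2** *Let the sequence $\{\beta_k\}$ be admissible, let $s\geqslant40000$, and put*

$$\Theta(s)=P_N\,2^{\lfloor\nu(s)/2\rfloor}\exp\big(-\Lambda(s^{3/2}/15)\big).$$

*There are a problem in $\mathcal P_\mu$, of dimension at most $3N/2+3$, and a point $x^0\neq0$ such that Algorithm 1 satisfies*

$$\|x^N\|\geqslant\frac{\Theta(s)}2\|x^0\|,\qquad u(x^N)\geqslant\frac{\Theta(s)^2}{320+16\Sigma}\|x^0\|^2. \tag{15a}$$

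*Proof* We use the problem above with $x^0=y^0$. We claim that $g(x)=\mu x+d^k$ at $x=P_ky^k$. The claim gives

$$x-\beta_kg(x)=P_{k+1}y^k-\beta_kd^k=P_{k+1}y^{k+1},$$

so $x^k=P_ky^k$ for all $k$ by induction.

By Lemma 3, one objective has gradient exactly $\mu x+d^k$. It is the leader of cycle $j$ for $k\in I_j$, the follower of cycle $j$ for $k\in J_j$, and the follower of cycle $m$ for $k>k_m$. Here we use that $H_{j-1}^1$ belongs to the follower of cycle $j$. Write the gradient of the other objective as $\mu x+d^k+e$. By (2), it suffices to check that $e^\top x\geqslant0$ and $e^\top d^k\geqslant0$.

If $k\in I_j$, then

$$e=b_j(v_j-\eta_j)+\lambda w_j+\lambda'v_{j-1}-a_jv_j,$$

with $0\leqslant\lambda\leqslant c_j$ and $\lambda'\geqslant0$; the term with $\lambda'$ is absent for $j=1$. Hence $e^\top x\geqslant c_jv_j^\top x\geqslant0$. Since $\eta_j^\top v_j=0$, $w_j^\top v_j=-\gamma_j$ and $v_{j-1}^\top v_j=4\gamma_{j-1}>0$, we also have

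$$e^\top v_j\geqslant c_j\|v_j\|^2-c_j\gamma_j>0.$$

If $k\in J_j$, then

$$e=(b_j/\omega_j)z_j+\lambda v_j-c_jw_j,$$

with $0\leqslant\lambda\leqslant a_j$. Hence $e^\top x\geqslant a_jw_j^\top x\geqslant0$. Since $z_j^\top w_j=2\omega_j$, we also have

$$e^\top w_j\geqslant2b_j-a_j\gamma_j-2c_j>0.$$

If $k>k_m$, then $e=\lambda v_m$ is the gradient of $H_m^1$, and $v_m^\top v_{m+1}>0$. When $m=0$, we have $e=0$. This proves the claim.

By Lemma 3, $\|x^N\|\geqslant7P_ND_m/8$. A saturated term $H[v,c]$ has value at least $c\,v^\top x/2$. Both objectives contain $H_{m+1}$, so

$$u(x^N)\geqslant a_{m+1}P_ND_m=\frac{(P_ND_m)^2}{160+8\Sigma}.$$

Since $P_ND_m\geqslant\Theta(s)$ by Lemma 1, and $\|x^0\|^2\leqslant2$, both estimates follow. ∎

## 4 The Sequence $\beta_k$

Proposition 2 shows that a useful sequence has few exposed steps. Every other long step is preceded by short steps of comparable total length. We now use these two facts to bound the size of the steps.

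On the problem $F_1=F_2=\lambda x^2/2$ in one variable, Algorithm 1 gives $x^N=Q(\lambda)x^0$, where

$$Q(\lambda)=\prod_k(1-\lambda\beta_k).$$

For $E\geqslant1$, we call an admissible sequence *$E$-stable* if

$$|Q(\lambda)|\leqslant e^E\ \text{ for all }\lambda\in[0,1],\qquad \Theta(s)\leqslant e^E\ \text{ for all } s\geqslant40000.$$

Put $S(T)=\sum_k\min\{\beta_k,T\}$. We repeatedly use that $t\leqslant2\log(1+t)$ on $[0,1]$, and that $-\log(1-t)\leqslant2t$ on $[0,2/3]$.

**Lemma 4** *For an $E$-stable sequence and $1\leqslant T\leqslant W$,*

$$\Lambda(W)\leqslant\frac4\pi\sqrt{\frac TW}\,\Lambda(T)+E,\qquad \Lambda(T)\leqslant\frac{6S(T)}T+2E. \tag{5}$$

*Proof* Consider the disc $|z|<1/T$ slit along $[0,1/T)$. The function $\log|Q|$ is subharmonic. It is at most $E$ on the slit and at most $\Lambda(T)$ on the circle, and it equals $\Lambda(W)$ at $z=-1/W$.

A square root maps the slit disc onto a half-disc. This shows that the harmonic measure of the circle at $-1/W$ is $(4/\pi)\arctan\sqrt{T/W}$. The maximum principle gives the first inequality.

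For the second, note that

$$\log\Big(1+\frac\beta T\Big)-\log\Big(1+\frac\beta{9T}\Big)\leqslant\min\Big\{\frac\beta T,\log9\Big\}\leqslant\frac{3\min\{\beta,T\}}T.$$

Hence $\Lambda(T)\leqslant\Lambda(9T)+3S(T)/T\leqslant\Lambda(T)/2+E+3S(T)/T$. ∎

**Proposition 3** *Let $K=360^2$. There are absolute constants $C_0$ and $p_0$ such that every $E$-stable sequence satisfies*

$$\Lambda(T)\leqslant C_0(\log T)^{p_0}\Big(\frac NT+E\Big)$$

*whenever $T\geqslant3$ and $K\mu T\leqslant1$.*

*Proof* Choose an absolute constant $T_0$ such that, for $T\geqslant T_0$, the number $s=T^{3/4}$ satisfies $s\geqslant40000$ and $s^{3/2}/15\geqslant KT$. Suppose first that $T\geqslant T_0$, and take this value of $s$.

Since $\mu\leqslant1/(KT)$, we have $-\log P_N\leqslant2\mu\Sigma\leqslant4\Lambda(KT)$. The inequality $\Theta(s)\leqslant e^E$ therefore gives

$$\lfloor\nu(s)/2\rfloor\log2\leqslant E+5\Lambda(KT).$$

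Together with the first inequality in (5), this yields

$$\nu(s)\leqslant4E+15\Lambda(KT)\leqslant19E+30K^{-1/2}\Lambda(T). \tag{6}$$

Let $A$ be the sum of the steps smaller than $s$. Then $A\leqslant2s\Lambda(s)$. The lags of different long indices are sums over disjoint sets of such steps. So the long steps that are not exposed have total length at most $400A$. Therefore

$$S(T)\leqslant401A+T\nu(s)\leqslant802\,s\Lambda(s)+T\nu(s). \tag{7}$$

Substituting (6) and (7) in the second inequality of (5), we obtain

$$\Lambda(T)\leqslant4812\,\frac{s\Lambda(s)}T+116E+\frac12\Lambda(T).$$

In terms of $\Phi(T)=T\Lambda(T)$, this implies

$$\Phi(T)\leqslant10^4\big(\Phi(T^{3/4})+TE\big). \tag{8}$$

For $1\leqslant T\leqslant T_0$, (5) gives $\Phi(T)\leqslant T_0(6N+2E)$. From a larger $T$, this range is reached after at most $1+\log_{4/3}\log T$ applications of (8). The result follows, with $p_0=33$. ∎

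We shall use two classical inequalities [17]. If a polynomial $q$ of degree at most $d$ satisfies $|q|\leqslant M$ on $[-1,1]$, then $|q'|\leqslant d^2M$ on $[-1,1]$ (Markov), and $|q'(0)|\leqslant dM$ (Bernstein).

**Theorem 1** *There are absolute constants $c,p>0$ with the following property. For every $N\geqslant3$ and all $\beta_0,\dots,\beta_{N-1}\geqslant0$, there are a problem in $\mathcal P_0$, of dimension at most $3N/2+3$, and a point $x^0\neq0$ such that Algorithm 1 satisfies*

$$u(x^N)\geqslant\frac{c\,\|x^0\|^2}{N(\log N)^p}.$$

*Proof* If $u(x^N)\geqslant\|x^0\|^2$ for some such problem and some $x^0\neq0$, there is nothing to prove. Assume that this does not happen.

The one-dimensional quadratics then give $|tQ(t^2)|\leqslant\sqrt2$ on $[-1,1]$. By Markov's inequality and the mean value theorem, $|Q|\leqslant\sqrt2(2N+1)^2$ on $[0,1]$. Applying Markov's inequality again, on $[0,1]$, we get

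$$\Sigma=|Q'(0)|\leqslant2\sqrt2N^2(2N+1)^2.$$

By Proposition 2, $\Theta(s)^2\leqslant320+16\Sigma$ for every $s\geqslant40000$. Hence the sequence is $E$-stable with $E=O(\log N)$. Proposition 3, with $\mu=0$ and $T=N$, gives

$$\Lambda(N)\leqslant G:=C_1(\log N)^{p_0+1}$$

for an absolute constant $C_1\geqslant1$.

It follows that at most $2G$ steps exceed $N$, and that the remaining steps have sum at most $2GN$. Write $Q=Q_1Q_2$, where $Q_1$ contains the factors with $\beta_k>N$. Put $\lambda_0=1/(4GN)$. On $[0,\lambda_0]$ we have $Q_2\geqslant1/2$.

The odd polynomial $tQ_1(t^2)$ has degree at most $5G$, and its derivative at $0$ is $1$. By Bernstein's inequality on $[-\sqrt{\lambda_0},\sqrt{\lambda_0}]$, some $\lambda\in(0,\lambda_0]$ satisfies $\lambda Q_1(\lambda)^2\geqslant\lambda_0/(25G^2)$. On the corresponding quadratic,

$$\frac{u(x^N)}{\|x^0\|^2}=\frac{\lambda Q(\lambda)^2}2\geqslant\frac1{800\,G^3N}.$$

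This proves the theorem. ∎

**Theorem 2** *There are absolute constants $c,p>0$ with the following property. Let $\kappa=1/\mu\geqslant2$, $0<\epsilon<1$ and $0\leqslant\beta_k\leqslant2\kappa/3$ for all $k$. If Algorithm 1 satisfies $\|x^N\|\leqslant\epsilon\|x^0\|$ for every problem in $\mathcal P_\mu$ and every $x^0$, then*

$$N\geqslant\frac{c\,\kappa\log(1/\epsilon)}{(\log\kappa)^p}.$$

*Proof* Repeat the sequence $l$ times. The repeated sequence never ends farther from $0$ than it starts. So its polynomial is bounded by $1$ on $[\mu,1]$. It is also bounded by $1$ on $[0,\mu]$, by admissibility. Proposition 2 gives $\Theta(s)\leqslant2$ for the repeated sequence, which is therefore $1$-stable.

Suppose that $\kappa\geqslant3K$. We apply Proposition 3 to the repeated sequence with $T=\kappa/K$. With $\Sigma$ and $\Lambda$ referring to the original sequence, we obtain

$$l\mu\Sigma\leqslant2l\Lambda(\kappa)\leqslant2l\Lambda(T)\leqslant2C_0(\log\kappa)^{p_0}\Big(\frac{KlN}\kappa+1\Big).$$

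Dividing by $l$ and letting $l\to\infty$ gives

$$\mu\Sigma\leqslant C_2(\log\kappa)^{p_0}\frac N\kappa$$

for an absolute constant $C_2$. For $2\leqslant\kappa<3K$, the same bound holds after enlarging $C_2$, because $\mu\Sigma\leqslant N$.

Finally, the problem $F_1=F_2=\mu x^2/2$ gives $\epsilon\geqslant P_N\geqslant e^{-2\mu\Sigma}$. Combining the last two inequalities proves the theorem. ∎

## 5 Two Applications

We first consider the silver schedule

$$\beta_k=1+\rho^{\,\mathrm{val}(k+1)-1},$$

where $\mathrm{val}$ is the $2$-adic valuation. For one convex objective and $N=2^j-1$, its error is $O(N^{-\log_2\rho})$ [10, 12].

**Corollary 1** *There is an absolute constant $c>0$ such that, for every $N$, some problem in $\mathcal P_0$ and some $x^0\neq0$ satisfy $u(x^N)\geqslant c\,e^{cN}\|x^0\|^2$ under the silver schedule.*

*Proof* Take $s=1+\rho^{i-1}$, with $i$ large. The index $k$ is long exactly when $2^i$ divides $k+1$. Its lag is the sum of the first $2^i-1$ steps, which equals $\rho^i-1$ [12, Lemma 6].

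Since $\rho^7>400$, the index $k$ is exposed whenever $2^{i+8}$ divides $k+1$. Thus $\nu(s)\geqslant\lfloor2^{-i-8}N\rfloor$.

At most $2^{-l}N$ integers in $[1,N]$ have valuation $l$. Splitting the next sum at $l=\log_\rho W$, and using $\rho>2$, we get for $W\geqslant1$

$$\Lambda(W)\leqslant N\sum_{l\geqslant0}2^{-l}\log\Big(1+\frac{2\rho^l}W\Big)=O\big(2^{-\log_\rho W}N\big).$$

Therefore $\Lambda(s^{3/2}/15)=O(2^{-3i/2}N)$, with an absolute implied constant. For a fixed, sufficiently large $i$, it follows that $\log\Theta(s)\geqslant c'N-2$ for some $c'>0$. Since $\Sigma\leqslant2N^3$, Proposition 2 gives the result. ∎

A nonmonotone line search prevents this growth. The max-type rule of [6], with any memory, and the average-type rule of [5] both keep $F(x^k)\leqslant F(x^0)$. The next result shows that this property alone can force order $\kappa$ iterations, whatever the step lengths are.

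The example has two objectives of very different scales and no common minimizer. Chen, Tang and Yang [18] identified such imbalance as a cause of short steps.

**Proposition 4** *Let $\kappa\geqslant1$, $a=(2,0)$, $x^0=(1,1)$, and*

$$F_1(x)=\frac{\|x\|^2}2,\qquad F_2(x)=\frac{\|x-a\|^2}{2\kappa}.$$

*Let $x^{k+1}=x^k-t_kg(x^k)$, where the $t_k\geqslant0$ are chosen in any way that keeps $F(x^k)\leqslant F(x^0)$ for all $k$. Then the distance from $x^N$ to the Pareto set is at least $1-2\sqrt2N/\kappa$.*

*Proof* The Pareto set is the segment $[0,a]$, which is at distance $1$ from $x^0$. The hypothesis gives $\|x^k\|^2\leqslant2$ and $\|x^k-a\|^2\leqslant2$. Hence $(x^k)^\top(x^k-a)\leqslant0$, and the two gradients have a nonpositive inner product.

Consequently $g^k=g(x^k)$ satisfies $(x^k)^\top g^k=\|g^k\|^2$ and $\|g^k\|\leqslant\sqrt2/\kappa$. Thus

$$\|x^{k+1}\|^2=\|x^k\|^2+(t_k^2-2t_k)\|g^k\|^2.$$

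Put $V=\sum_{k<N}t_k^2\|g^k\|^2$. Since $\|x^N\|\leqslant\|x^0\|$, summation and the Cauchy–Schwarz inequality give

$$V\leqslant2\sum_{k<N}t_k\|g^k\|^2\leqslant\frac{2\sqrt{2NV}}\kappa.$$

Therefore $\|x^N-x^0\|\leqslant\sqrt{NV}\leqslant2\sqrt2N/\kappa$. ∎

## 6 Conclusions

For two or more convex objectives, nonnegative exogenous step lengths can improve the worst-case rate of the projected gradient method by at most a power of a logarithm. The same holds for strongly convex objectives when the steps are at most $2/(3\mu)$. The polynomial acceleration available for one objective is lost because a long step can hand control from one objective to the other.

Three questions remain open here. We have not optimized the exponent $p$, and we do not know whether the logarithmic factors are necessary. We have not removed the cap on the steps in Theorem 2. Finally, our results do not decide whether an adaptive rule that is allowed to leave the initial level set can accelerate the method for two objectives.

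## References

[1] Fliege, J., Svaiter, B.F.: Steepest descent methods for multicriteria optimization. Math. Methods Oper. Res. **51**, 479–494 (2000)

[2] Graña Drummond, L.M., Iusem, A.N.: A projected gradient method for vector optimization problems. Comput. Optim. Appl. **28**, 5–29 (2004)

[3] Fliege, J., Vaz, A.I.F., Vicente, L.N.: Complexity of gradient descent for multiobjective optimization. Optim. Methods Softw. **34**, 949–959 (2019)

[4] Tanabe, H., Fukuda, E.H., Yamashita, N.: Convergence rates analysis of a multiobjective proximal gradient method. Optim. Lett. **17**, 333–350 (2023)

[5] Fazzio, N.S., Schuverdt, M.L.: Convergence analysis of a nonmonotone projected gradient method for multiobjective optimization problems. Optim. Lett. **13**, 1365–1379 (2019)

[6] Carrizo, G.A., Fazzio, N.S., Schuverdt, M.L.: A nonmonotone projected gradient method for multiobjective problems on convex sets. J. Oper. Res. Soc. China **12**, 410–427 (2024)

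[7] Grippo, L., Lampariello, F., Lucidi, S.: A nonmonotone line search technique for Newton's method. SIAM J. Numer. Anal. **23**, 707–716 (1986)

[8] Mita, K., Fukuda, E.H., Yamashita, N.: Nonmonotone line searches for unconstrained multiobjective optimization problems. J. Glob. Optim. **75**, 63–90 (2019)

[9] Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging I: multi-step descent and the silver stepsize schedule. arXiv:2309.07879 (2023)

[10] Altschuler, J.M., Parrilo, P.A.: Acceleration by stepsize hedging II: silver stepsize schedule for smooth convex optimization. arXiv:2309.16530 (2023)

[11] Grimmer, B., Shu, K., Wang, A.L.: Accelerated gradient descent via long steps. arXiv:2309.09961 (2023)

[12] Bok, J., Altschuler, J.M.: Accelerating proximal gradient descent via silver stepsizes. arXiv:2412.05497 (2024)

[13] Ma, J., Chen, Y.: A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418 (2026)

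[14] Ye, Y., Liu, K.: Silver rate is (almost) optimal for gradient descent. arXiv:2609.09152 (2026)

[15] Jeong, Y., Hong, Y.: Silver rate is sharp for gradient descent. arXiv:2611.30100 (2026)

[16] Sampaio, P.R.: Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550 (2025)

[17] Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer, New York (1995)

[18] Chen, J., Tang, L., Yang, X.: A Barzilai-Borwein descent method for multiobjective optimization problems. arXiv:2204.08616 (2022)
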